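# Minimax Regression from Two Replicates When Each Subject Has Its Own Unknown, Ordinary Smooth Error Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract:** Deconvolution estimators of a regression curve usually rest on knowing or estimating the distribution of the measurement error. We show that this step can be bypassed. Each subject is measured twice, with nondifferential errors drawn from that subject's own unknown distribution. This distribution may depend arbitrarily on the true covariate, and need not be symmetric or have mean zero. We assume a uniform form of ordinary smoothness: for some $\beta>1$, the rescaled characteristic functions $t^\beta\phi(t)$ vary regularly, by an amount of order $t^{-\gamma}$, and stay away from zero for a positive fraction of the subjects near the point of interest. In this model the design density is not identified, but the regression curve is. We construct a local polynomial estimator and prove that the pointwise minimax rate for a curve of Hölder smoothness $s$ is
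$$\max\Big\{n^{-s/(2s+2\beta+1)},\; n^{-\alpha/\{2\alpha+4\beta-1+\min(1,\alpha/s)\}}\Big\},\qquad \alpha=\gamma+\min(s,1),$$
up to a logarithmic factor in one critical case. In particular, the optimal rate for known errors independent of the covariate is attained when $\alpha>4\beta s/(2\beta+1)$, and is unattainable when $\alpha<4\beta s/(2\beta+1)$.

**Keywords:** Deconvolution, Design adaptation, Heteroscedastic errors, Identification, Local polynomial, Minimax rate, Nonclassical measurement error, Replicated measurements.

## 1 Introduction

In errors-in-variables regression we wish to estimate $m(x)=E(Y|X=x)$, but $X$ is seen only through $W=X+U$. Suppose that $U$ is independent of $(X,Y)$ and has a known characteristic function that decays like $t^{-\beta}$. Then the optimal rate for a curve of smoothness $s$ is $n^{-s/(2s+2\beta+1)}$; see Fan and Truong (1993). Delaigle, Fan and Carroll (2009) constructed local polynomial estimators for this model, and showed that they inherit the design adaptivity of their error-free counterparts.

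In applications the error distribution is rarely known, it differs between subjects, and it often changes with the quantity being measured. The purpose of this paper is to show that these three difficulties can be handled together, with two measurements per subject and without any model for the way in which the error distribution varies. What we require is a version of the usual ordinary smoothness condition, holding uniformly over subjects. It says that the error densities have a singularity at the origin, such as the peak of a Laplace density, and are smoother elsewhere.

Design adaptivity is what makes this possible. At high frequencies, the errors of the two replicates combine into a single nonnegative weight attached to each subject. This weight is unknown, and it cannot be separated from the design density. To a local polynomial estimator, however, a nonnegative weight is only a change of design.

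We turn this observation into an estimator and determine the minimax rate. Suppose, for example, that each subject has Laplace errors, with a scale that lies in a fixed compact subset of $(0,\infty)$ and is otherwise an arbitrary function of $X$ and of unobserved traits. Our estimator attains the known-error rate $n^{-s/(2s+5)}$ for all $s\le 15/8$. For $s=2$ it attains $n^{-3/14}$, against $n^{-2/9}$ for known errors. It uses nothing about the Laplace form except the type of its peak, and both rates are optimal in the model of section 3.

Most work on replicated data assumes errors independent of $X$. See Li and Vuong (1998), Schennach (2004), Delaigle, Hall and Meister (2008), Comte and Kappus (2015) and Capitao-Miniconi, Gassiat and Lehéricy (2024). Unknown subject-specific distributions are treated by Delaigle and Meister (2007, 2008), Delaigle, Fan and Carroll (2009, section 4.2) and Nghiem and Potgieter (2018), for symmetric errors independent of $X$. McIntyre and Stefanski (2011) treat normal errors with unknown individual variances.

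Dependence on $X$ is modeled through a variance function, with Bayesian methods, by Staudenmayer, Ruppert and Buonaccorsi (2008) and Sarkar, Mallick and Carroll (2014). Evdokimov and Zeleneev (2024) allow general dependence when the error variance tends to zero. The closest work in scope is Hu and Schennach (2008). They study identification of the whole latent model under injectivity and centering conditions, with measurements that are independent given $X$ alone. Their conditions and ours are not nested, and they do not give pointwise rates for a nonparametric curve.

Related ideas are the use of the tail of a characteristic function for identification (Butucea and Matias, 2005), of an atom of the error at zero (An and Hu, 2012), and of agreement between two reports of a binary variable (Black, Berger and Scott, 2000). We know of no earlier estimator shown to be consistent in the model considered here.

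## 2 Methodology

We first recall the construction for known errors. We then explain why $m$ is identified in our model, and give the estimator.

### 2.1 Local polynomial estimator with known errors

Let $K$ be a kernel, $h$ a bandwidth and $K_k(y)=y^kK(y)$. When the $X_j$ are observed, the local polynomial fit of order $p$ solves
$$\sum_{j=1}^n\Big\{Y_j-\sum_{\ell=0}^p\theta_\ell(X_j-x)^\ell\Big\}\,h^{-1}K_k\Big(\frac{X_j-x}{h}\Big)=0,\qquad k=0,\dots,p,\tag{2.1}$$
and $\nu!\,\theta_\nu$ estimates $m^{(\nu)}(x)$; see Fan and Gijbels (1996). Delaigle, Fan and Carroll (2009) replace each function of $X_j$ in (2.1) by an unbiased score, obtained by dividing its Fourier transform by the characteristic function of the error.

When the error distributions are unknown, these scores are unavailable. But (2.1) remains a valid estimating equation if its $j$th term is multiplied by a weight $\omega_j\ge0$ with $E(Y_j|X_j,\omega_j)=m(X_j)$. We therefore look for scores that are nearly unbiased up to such a weight.

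### 2.2 The model and its identification

We observe i.i.d. copies $(W_{j1},W_{j2},Y_j)$, $j=1,\dots,n$, of $(W_1,W_2,Y)$, where
$$W_1=X+U_1,\qquad W_2=X+U_2,\qquad E(Y|X,F)=m(X).\tag{2.2}$$
Here $F$ is an unobserved random probability distribution, the subject's error distribution. Given $(X,F)$, the variables $U_1,U_2,Y$ are independent, and $U_1,U_2$ have distribution $F$. No form is assumed for the dependence between $X$ and $F$. Let $\phi$ be the characteristic function of $F$, and put
$$c(t)=t^\beta\phi(t),\qquad t\ge1 .$$

**Proposition 2.1.** *Assume (2.2) and $E|Y|<\infty$. Suppose that, for some $\beta>0$, $|c(t)|$ is bounded by a constant and $c(t)\to c_\infty$ almost surely as $t\to\infty$, where $P(c_\infty\ne0)>0$. Then, for every real $u$,*
$$\lim_{t\to\infty}\frac{E\{Ye^{iuW_1+it(W_1-W_2)}\}}{E\{e^{it(W_1-W_2)}\}}=\frac{E\{|c_\infty|^2m(X)e^{iuX}\}}{E|c_\infty|^2}.\tag{2.3}$$
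*Consequently the distribution of $(W_1,W_2,Y)$ determines $m(z)$ for almost every value $z$ of $X$ such that $P(c_\infty\neq0|X=z)>0$.*

### 2.3 The estimator

In (2.3), $u$ is the frequency at which we examine the curve, and $t$ is an auxiliary frequency, which we call the carrier. A high carrier reduces the bias but inflates the variance. The bias incurred at frequency $u$ involves mainly the subjects within distance $1/|u|$ of $x$, where $m$ is close to its Taylor polynomial. High frequencies $u$ can therefore be given low carriers, and this is what allows us to reach the known-error rate.

Fix three functions:

- $K\ge0$ is even and positive on $[-1,1]$, and its Fourier transform is infinitely differentiable and supported in $[-1,1]$. Define $\widehat K_k$ by $K_k(y)=\int e^{iuy}\widehat K_k(u)\,du$.
- $L$ is an infinitely differentiable probability density supported in $[3,4]$.
- $\chi$ is even, infinitely differentiable, equal to 1 on $[-1,1]$ and supported in $[-2,2]$.

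For $K$ one may take the square of the Fourier transform of a smooth even density supported in $[-1/2,1/2]$.

Given $h\le 1$ and a base frequency $\lambda\ge1$, let $\lambda_b=2^b\lambda$, and let $b_*$ be the smallest integer $b\ge0$ with $h\lambda_b\ge1$. We split the frequencies into dyadic bands by
$$\chi_0(u)=\chi(u/\lambda),\qquad \chi_b(u)=2\{\chi(u/\lambda_b)-\chi(2u/\lambda_b)\}1_{\{u>0\}},\quad 1\le b\le b_* .$$
Band $b$ receives a carrier $\tau_b\in[1,\lambda]$, with $\tau_0=\lambda$. Let $A_{k,b}(u)=\widehat K_k(hu)\chi_b(u)$. For $0\le k,\ell\le p$, our scores are
$$\Psi_{k,\ell}(w_1,w_2)=\mathrm{Re}\sum_{b=0}^{b_*}\iint i^\ell A_{k,b}^{(\ell)}(u)\,\frac1{\tau_b}L\Big(\frac t{\tau_b}\Big)\{t(t+u)\}^\beta e^{iu(w_1-x)+it(w_1-w_2)}\,dt\,du.\tag{2.4}$$
Let $\widehat{\boldsymbol S}_n$ and $\widehat{\boldsymbol T}_n$ be the matrix and the vector with entries
$$\widehat S_{k,\ell}=\frac1n\sum_{j=1}^n\Psi_{k,\ell}(W_{j1},W_{j2}),\qquad \widehat T_k=\frac1n\sum_{j=1}^nY_j\Psi_{k,0}(W_{j1},W_{j2}).$$
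The estimator is
$$\widehat m^{(\nu)}(x)=\nu!\,\widehat\theta_\nu,\qquad(\widehat\theta_0,\dots,\widehat\theta_p)^\top=\widehat{\boldsymbol S}_n^{-1}\widehat{\boldsymbol T}_n,\tag{2.5}$$
and it is set to zero if the matrix is singular. No error distribution is estimated at any stage.

## 3 Minimax rates

### 3.1 Conditions

Fix $x$, $s>0$, $\beta>1$, $\gamma\ge0$ and $M\ge1$. Let $p$ be the largest integer strictly below $s$.

**Condition A:**

(A1) $X$ has a density $f_X\le M$, and $E(Y^2|X,F)\le M$.

(A2) On $[x-1,x+1]$, $m$ is $p$ times differentiable, $|m^{(r)}|\le M$ for $0\le r\le p$, and $|m^{(p)}(z)-m^{(p)}(z')|\le M|z-z'|^{s-p}$.

**Condition O:**

(O1) Almost surely, $c$ is $p+3$ times continuously differentiable and, for $t\ge1$,
$$|c(t)|\le M,\qquad |c^{(r)}(t)|\le Mt^{-r-\gamma},\quad r=1,\dots,p+3 .$$

(O2) $E\{|c(t)|^21_{\{|X-x|\le y\}}\}\ge y/M$ for all $t\ge M$ and $0<y\le1/M$.

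We write $\mathcal P(M)$ for the class of models (2.2) satisfying Conditions A and O.

For $\gamma=0$, (O1) is the familiar type of bound $|\phi^{(r)}(t)|\le Ct^{-\beta-r}$; compare Fan (1991). For $\gamma>0$ it also implies that $c(t)=c_\infty+O(t^{-\gamma})$. Condition (O2) says that enough subjects near $x$ have a singularity of exact order $\beta$. Neither $f_X$ nor the dependence of $F$ on $X$ needs to be continuous.

The following distributions satisfy (O1), provided that their parameters stay in compact sets and the stated bounds are uniform over subjects.

- Any continuous density $f$ that is smooth up to the origin from each side, with rapidly decreasing derivatives. Integration by parts gives $\beta=2$, $\gamma=1$ and $c_\infty=f'(0^-)-f'(0^+)$. If $f$ is symmetric, as a Laplace density is, then $\gamma=2$.
- Gamma distributions of shape $\beta$, with $\gamma=1$.
- Normal distributions, biased or not, with any $\beta$ and $\gamma$. They have $c_\infty=0$, so they may account for a large fraction of the subjects but, by (O2), not for all of them.

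For fixed $\beta$ and $\gamma$, (O1) is also preserved by taking mixtures.

### 3.2 Asymptotic results

Put $\alpha=\gamma+\min(s,1)$ and
$$\varepsilon_n=\max\Big\{n^{-s/(2s+2\beta+1)},\; n^{-\alpha/\{2\alpha+4\beta-1+\min(1,\alpha/s)\}}\Big\}.\tag{3.1}$$
For a constant $\delta\le2^{-s}$, we choose
$$h^s\asymp\varepsilon_n,\qquad\lambda=(\delta h^s)^{-1/\alpha},\qquad\tau_b=\min\Big[\lambda,\Big\{\frac{N_b}{\delta(h\lambda_b)^s}\Big\}^{1/\gamma}\Big],\quad1\le b\le b_*,\tag{3.2}$$
where $N_b=\{1+\min(b,b_*-b)\}^2$. If $\gamma=0$, then $h\lambda\ge1$ and $b_*=0$, so the last formula is not needed. We call the parameters *critical* if $s\le1$ and $\gamma(2\beta+1)=s(2\beta-1)$.

**Theorem 3.1.** *Use (3.2), with $\delta>0$ sufficiently small, depending only on $M,s,\gamma,K,L$ and $\chi$. If the parameters are not critical, then, for $0\le\nu\le p$,*
$$\lim_{C\to\infty}\limsup_{n\to\infty}\sup_{\mathcal P(M)}P\big\{|\widehat m^{(\nu)}(x)-m^{(\nu)}(x)|>C\varepsilon_n^{1-\nu/s}\big\}=0 .$$
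*If they are critical, the same holds with $\varepsilon_n^{1-\nu/s}$ multiplied by $(\log n)^{1/2+(2\beta-1)/\gamma}$.*

The matching lower bound already holds in an arbitrarily small neighborhood of a classical model. Call a density $g>0$ *regular* if:

- $g(w+y)\le Cg(w)$ for all $w$ and all $|y|\le1$;
- on $|w|\ge1$, $g$ is smooth and $|g^{(r)}|\le C_rg$ for every $r$;
- its characteristic function $\phi_g$ satisfies (O1) for some $M$, and $\liminf_{t\to\infty}t^\beta|\phi_g(t)|>0$.

The Laplace density is regular for $\beta=2$ and $\gamma\le2$. Regular densities exist for all $\beta>1$ and $\gamma\ge0$; see section A.1.

**Theorem 3.2.** *Let $g$ be regular, let $0<\eta_0<1$, and let $M$ be sufficiently large. Let $\mathcal P_g$ consist of the models in $\mathcal P(M)$ in which $Y\in\{-1,1\}$, $F$ is a function of $X$ with density between $(1-\eta_0)g$ and $(1+\eta_0)g$, and $f_X$ is within a factor $1\pm\eta_0$ of the uniform density on $[x-1/2,x+1/2]$. Then there is $a>0$ such that*
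$$\liminf_{n\to\infty}\;\inf_{\widetilde m}\;\sup_{\mathcal P_g}P\{|\widetilde m-m(x)|\ge a\varepsilon_n\}\ge1/4,$$
*where the infimum is over all estimators.*

Thus, for large $M$, $\varepsilon_n$ is the minimax rate for $m(x)$ over $\mathcal P(M)$, up to a logarithmic factor in the critical case. Comparing the two terms of (3.1) gives three regimes.

| Regime | Rate $\varepsilon_n$ | Case $\beta=\gamma=2$ |
|---|---|---|
| $\alpha\ge4\beta s/(2\beta+1)$ | $n^{-s/(2s+2\beta+1)}$ | $n^{-s/(2s+5)}$ for $s\le15/8$ |
| $s\le\alpha\le4\beta s/(2\beta+1)$ | $n^{-\alpha/(2\alpha+4\beta)}$ | $n^{-3/14}$ for $15/8\le s\le3$ |
| $\alpha\le s$ | $n^{-\alpha/(2\alpha+4\beta-1+\alpha/s)}$ | $n^{-3s/(13s+3)}$ for $s\ge3$ |

The critical case is the boundary between the first two regimes when $s\le1$.

**Remark 3.1.** *Where the second term comes from.* When $F$ is a function of $X$, the density of $(W_1,W_2)$ is the kernel of a Gram operator. As in factor analysis (Anderson and Rubin, 1956), it is unchanged by an orthogonal transformation acting on the latent variable. The proof constructs such a transformation that behaves like a relabeling of $X$ at frequencies below $\lambda$, and like the identity at higher frequencies. It leaves the singularities in place, preserves the distribution of $(W_1,W_2)$ exactly, and moves $m(x)$ by a multiple of $\lambda^{-\alpha}$.

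**Remark 3.2.** *Centering.* Some condition must tie $X$ to its measurements. Here it is the position of the singularity, and not the mean of the error. Theorem 3.1 applies in particular to symmetric or mean zero errors satisfying Condition O. We do not claim that the second term of (3.1) is sharp in those smaller models.

### 3.3 Design adaptivity and behavior near the boundary

Theorem 3.1 needs no smoothness of $f_X$, and (O2) can be met by subjects on one side of $x$. The same estimator therefore attains the same rate at an endpoint of the design, or at a jump of $f_X$.

The next result shows that no method can proceed by first estimating $f_X$ consistently throughout our model.

**Proposition 3.1.** *For $M$ sufficiently large, $\mathcal P(M)$ contains two models with different design densities and the same distribution of $(W_1,W_2,Y)$.*

## 4 Generalizations

We extend Theorem 3.1 to two cases: (a) the order $\beta$ is unknown; and (b) the errors of the two replicates are dependent.

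### 4.1 Unknown order of the singularity

Let $\widehat e(t)$ be the sample mean of $\int L(v)\cos\{tv(W_{j1}-W_{j2})\}\,dv$, and put
$$\widehat\beta(t)=\max\big\{1,\tfrac12\log_2|\widehat e(t)/\widehat e(2t)|\big\}.$$
Split the sample into three equal parts. On the first, compute $\widetilde\beta=\widehat\beta(\log n)$. On the second, compute $\widehat\beta=\widehat\beta\{n^{1/(4\widetilde\beta-1+2\gamma)}\}$. On the third, compute (2.5), with $\widehat\beta$ in place of $\beta$ in (2.4) and (3.1).

**Theorem 4.1.** *If $\gamma>0$, this estimator satisfies the conclusion of Theorem 3.1 for every $\beta>1$.*

### 4.2 Dependent replicates

Now let $F$ be the subject's joint distribution of $(U_1,U_2)$. Given $(X,F)$, we still assume that $Y$ is independent of $(U_1,U_2)$ and has mean $m(X)$. Put
$$\mathcal C(t_1,t_2)=(t_1t_2)^\beta E(e^{it_1U_1-it_2U_2}|X,F).$$

**Theorem 4.2.** *Let $\gamma>0$. Theorem 3.1 remains true if Condition O is replaced by the following. The distribution $F$ has a density bounded by $M$. There is a weight $\omega_\infty=\omega_\infty(X,F)\in[0,M]$ such that $E\{\omega_\infty1_{\{|X-x|\le y\}}\}\ge y/M$ for $0<y\le1/M$ and, for $t_1,t_2\ge1$ and $1\le r\le p+3$,*
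$$|\mathcal C(t_1,t_2)-\omega_\infty|\le M\min(t_1,t_2)^{-\gamma},\qquad|\partial_{t_1}^r\mathcal C(t_1,t_2)|\le Mt_1^{-r-\gamma}.$$

For example, let the joint density be $e^{-|u_1|-|u_2|}\varrho(u_1,u_2)$, where $\varrho$ is subject-specific and, like each of its derivatives, uniformly bounded. Integration by parts in each variable gives the two displayed bounds with $\beta=2$, $\gamma=1$ and $\omega_\infty=4\varrho(0,0)$. The correlation between the replicates may thus be unknown and vary with $X$.

## 5 Concluding Remarks

When the error densities have a singularity at the origin, two replicates suffice to estimate a regression curve at a polynomial rate, even if those densities vary arbitrarily with the subject and with the covariate, within the bounds of Condition O. In an explicit range of parameters, the rate is the same as if the errors were known and independent of the covariate.

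The method does not cover populations in which all errors are supersmooth. Our tuning parameters depend on $s$, $\gamma$ and $M$, and we have not studied their data-driven choice or the finite sample behavior of the estimator. The lower bound is proved for $m(x)$ and not for its derivatives, and we do not know whether a logarithmic factor is necessary in the critical case.

## A Appendix

We take $x=0$ throughout. The letter $C$ denotes a constant that does not depend on $n$ or on the model within the class considered. Each theorem is proved first, and the lemmas that it uses follow it.

### A.1 Identification

**Proof of Proposition 2.1.** By conditional independence, the numerator on the left of (2.3) is $E\{m(X)e^{iuX}\phi(t+u)\overline{\phi(t)}\}$, and the denominator is $E|\phi(t)|^2$. Multiplying both by $t^{2\beta}$ and using dominated convergence gives (2.3).

The same formula holds with 1 in place of $Y$ and $m$. Hence the data determine the measure $\mu(dz)=E(|c_\infty|^2;X\in dz)/E|c_\infty|^2$ and the measure $m\,d\mu$. They therefore determine $m$, $\mu$-almost everywhere. $\square$

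**Existence of regular densities.** Let $g_0$ be the standard Cauchy density, and let $g_1$ have Fourier transform $|t|^{-\beta}\{1-\chi(2t)\}$. Then $g_1$ is real and bounded, and $\int g_1=0$. Integration by parts shows that, on $|w|\ge1$, $g_1$ and all its derivatives decrease rapidly. For small $a>0$ we thus have $3a|g_1|\le g_0/2$. The density $g_0+ag_1$ has $c(t)=a+t^\beta e^{-t}$, and it is regular for every $\gamma$.

**Proof of Proposition 3.1.** Let $X$ take values in $I=[-1/2,1/2]$, and let $\xi$ be a latent variable in $\{1,2,3\}$. Given $(X,\xi)$, let $Y=\pm1$ have mean $m(X)=X$, and let $W_1,W_2$ have density $g_0(w)+a\xi g_1(w-X)$. Then $c(t)=a\xi+t^\beta e^{-t-itX}$.

In the first model, $(X,\xi)$ has joint density $1/3$. In the second, it has joint density $1/3+e_\xi\zeta(z)$, where $(e_1,e_2,e_3)=(3,-3,1)$ and $\zeta$ is a nonzero continuous function with $|\zeta|\le1/18$ and $\int_I\zeta=\int_I\zeta m=0$. Both models lie in $\mathcal P(M)$ for large $M$. Their design densities are 1 and $1+\zeta$.

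The conditional density of $(W_1,W_2)$ is a quadratic polynomial in $\xi$ whose constant term does not depend on $X$. The linear and quadratic terms contribute equally to the two distributions of $(W_1,W_2,Y)$, because $\sum_\xi e_\xi\xi=\sum_\xi e_\xi\xi^2=0$. The constant term does so by the two constraints on $\zeta$. $\square$

### A.2 The upper bound

Write $\rho_{k,\ell}=E\{\Psi_{k,\ell}(W_1,W_2)|X,F\}$ and $\omega=\int L(v)|c(\lambda v)|^2dv$.

**Proof of Theorem 3.1.** Let $\theta_\ell=m^{(\ell)}(0)/\ell!$, $\boldsymbol\theta=(\theta_0,\dots,\theta_p)^\top$ and $\boldsymbol H=\mathrm{diag}(1,h,\dots,h^p)$. When $\widehat{\boldsymbol S}_n$ is invertible,
$$\boldsymbol H(\widehat{\boldsymbol\theta}-\boldsymbol\theta)=(\widehat{\boldsymbol S}_n\boldsymbol H^{-1})^{-1}(\widehat{\boldsymbol T}_n-\widehat{\boldsymbol S}_n\boldsymbol\theta).\tag{A.1}$$

*(i) The matrix.* By Lemma A.1,
$$\Big|E(h^{-\ell}\widehat S_{k,\ell})-\int y^{k+\ell}K(y)e(y)\,dy\Big|\le C\delta,\qquad e(y)=E(\omega|X=hy)f_X(hy),$$
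where $C$ does not depend on $\delta$. We have $0\le e\le M^3$. For large $n$, (O2) gives $\int_{-1}^1e\ge1/M$.

Let $P$ be a polynomial of degree at most $p$ whose coefficient vector has norm one. The Lebesgue measure of $\{y\in[-1,1]:|P(y)|\le\epsilon\}$ tends to zero with $\epsilon$, uniformly in $P$. Choose $\epsilon$ so that this measure is at most $1/(2M^4)$. Then
$$\int P^2Ke\ge\frac{\epsilon^2}{2M}\min_{[-1,1]}K>0 .$$
For small $\delta$, the smallest singular value of $E(\widehat{\boldsymbol S}_n\boldsymbol H^{-1})$ is therefore bounded away from zero.

By Lemma A.2, the entries of $\widehat{\boldsymbol S}_n\boldsymbol H^{-1}$ have standard deviation at most $Ch^{s-p}$, times a power of $\log n$ in the critical case. This tends to zero because $p<s$. Hence, with probability tending to one uniformly over $\mathcal P(M)$, the inverse in (A.1) exists and is bounded.

*(ii) The vector.* By Condition A, $|m(X)-\sum_\ell\theta_\ell X^\ell|\le C|X|^s$ almost surely. For $|X|>1$ this uses $|m(X)|\le M^{1/2}$ and $p<s$. The $k$th entry of $\widehat{\boldsymbol T}_n-\widehat{\boldsymbol S}_n\boldsymbol\theta$ has expectation
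$$E\Big[\Big\{m(X)-\sum_{\ell=0}^p\theta_\ell X^\ell\Big\}\rho_{k,0}\Big]-\sum_{\ell=1}^p\theta_\ell\,E(\rho_{k,\ell}-X^\ell\rho_{k,0}).$$
By (A.2) below, $E(|X|^s|\rho_{k,0}|)\le Ch^s$. Together with (A.3), this shows that the expectation is $O(h^s)$. By Lemma A.2, the standard deviation of the entry is $O(\varepsilon_n)$, with the stated logarithmic factor in the critical case. The theorem follows from (A.1) and Chebyshev's inequality. $\square$

**Lemma A.1.** *Under (A1), (O1) and (3.2), for $0\le k\le p$ and $1\le\ell\le p$,*
$$E\big\{|\rho_{k,0}-\omega h^{-1}K_k(X/h)|\,(1+|X/h|^s)\big\}\le C\delta,\tag{A.2}$$
$$E|\rho_{k,\ell}-X^\ell\rho_{k,0}|\le C\delta h^s,\tag{A.3}$$
*where $C$ does not depend on $\delta$ or $\beta$.*

*Proof.* Let $\Omega_0=\min(\lambda,1/h)$, and let $\Omega_b=\lambda_b$ for $b\ge1$. Then $1\le\Omega_b\le2/h$. The function $A_{k,b}$ is supported in $|u|\le2\Omega_b$, and $|A_{k,b}^{(r)}|\le C\Omega_b^{-r}$. Taking conditional expectations in (2.4) gives
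$$\rho_{k,\ell}=\mathrm{Re}\sum_b\int i^\ell A_{k,b}^{(\ell)}(u)\Gamma_b(u)e^{iuX}du,\qquad\Gamma_b(u)=\int L(v)\,c(\tau_bv+u)\overline{c(\tau_bv)}\,dv.\tag{A.4}$$
The relevant range of $u$ is $|u|\le2\lambda$ for $b=0$, and $\lambda_b/2\le u\le2\lambda_b$ for $b\ge1$. On this range $\tau_bv+u\ge\max(\lambda,\lambda_b/2)$. Therefore (O1) gives
$$|\Gamma_b^{(r)}|\le C\lambda^{-\gamma}\lambda_b^{-r}\quad(1\le r\le p+3),\qquad\Gamma_0(0)=\omega,\qquad|\Gamma_b-\omega|\le C\tau_b^{-\gamma}\quad(b\ge1).\tag{A.5}$$
For the last bound, note that bands $b\ge1$ occur only if $\gamma>0$. In that case $|c(t)-c(t')|\le M\tau_b^{-\gamma}/\gamma$ for all $t,t'\ge\tau_b$.

We use the following fact. Suppose that a possibly random function $\psi$ is supported in $|u|\le2\Omega$ and satisfies $|\psi^{(r)}|\le D\Omega^{-r}$ for $0\le r\le q$, where $D$ and $\Omega$ are deterministic. Integration by parts gives $|\int\psi(u)e^{iuz}du|\le CD\Omega(1+\Omega|z|)^{-q}$. Since $f_X\le M$,
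$$E\Big\{|X|^a\Big|\int\psi(u)e^{iuX}du\Big|\Big\}\le CD\Omega^{-a},\qquad0\le a<q-1.\tag{A.6}$$

Now $\widehat K_k(-u)=\overline{\widehat K_k(u)}$ and $h\lambda_{b_*}\ge1$. The bands therefore add up to the kernel:
$$\mathrm{Re}\sum_b\int A_{k,b}(u)e^{iuz}du=h^{-1}K_k(z/h).$$
So the difference in (A.2) equals $\mathrm{Re}\sum_b\int A_{k,b}(\Gamma_b-\omega)e^{iuX}du$. By (A.5), we may apply (A.6) to its $b$th term with $q=p+3$, $\Omega=\Omega_b$ and $D=CD_b$, where
$$D_0=\lambda^{-\gamma}\Omega_0/\lambda,\qquad D_b=\tau_b^{-\gamma}\quad(b\ge1).$$
The left side of (A.2) is thus at most $C\sum_bD_b(h\Omega_b)^{-s}$.

If $h\lambda\ge1$, the term $b=0$ equals $\lambda^{-\gamma}(h\lambda)^{-1}$. If $h\lambda<1$, it equals $\lambda^{-\gamma}(h\lambda)^{-s}$. In both cases it is at most $\lambda^{-\alpha}h^{-s}=\delta$. For $b\ge1$, (3.2) then gives
$$\tau_b^{-\gamma}(h\lambda_b)^{-s}\le\delta\,(2^{-bs}+N_b^{-1}).$$
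The sum of these terms is at most $C\delta$, which proves (A.2).

For (A.3), integrate by parts $\ell$ times in (A.4):
$$\rho_{k,\ell}-X^\ell\rho_{k,0}=\mathrm{Re}\sum_b\sum_{r=1}^\ell\binom\ell r(-i)^rX^{\ell-r}\int A_{k,b}(u)\Gamma_b^{(r)}(u)e^{iuX}du .$$
Apply (A.6) with $a=\ell-r$, $q=\ell-r+2$ and $D=C\lambda^{-\gamma}\lambda_b^{-r}$. The expected modulus is at most $C\lambda^{-\gamma}\sum_b\lambda_b^{-1}\le C\lambda^{-1-\gamma}$. Since $\ell\ge1$ forces $s>1$, we have $\lambda^{-1-\gamma}=\lambda^{-\alpha}=\delta h^s$. $\square$

**Lemma A.2.** *Under (A1), (O1) and (3.2), with $\delta$ fixed,*
$$E\{(1+Y^2)\Psi_{k,\ell}^2(W_1,W_2)\}\le Cn\varepsilon_n^2 .$$
*In the critical case the right side is multiplied by $(\log n)^{1+(4\beta-2)/\gamma}$.*

*Proof.* Since $\beta>1$, $F$ has a density bounded by a constant. Conditioning on $(X,F)$, we bound the expectation by $C\iint\Psi_{k,\ell}^2\,dw_1dw_2$. Use Plancherel's theorem in the variables $(w_1,w_1-w_2)$. Each $u$ lies in at most three bands, and $t+u\le6\lambda_b$ in band $b$. We obtain the bound
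$$C\Omega_0\lambda^{4\beta-1}+C\sum_{b=1}^{b_*}\lambda_b^{2\beta+1}\tau_b^{2\beta-1}.\tag{A.7}$$
The two terms of (3.1) give, respectively,
$$h^{-2\beta-1}\le Cn\varepsilon_n^2,\qquad\Omega_0\lambda^{4\beta-1}\le Cn\varepsilon_n^2 .\tag{A.8}$$

It remains to treat the sum in (A.7) when $b_*\ge1$, in which case $\Omega_0=\lambda$. By (3.2), the sum is at most $C\sum_bN_b^{(2\beta-1)/\gamma}z_b$, where
$$z_b=\lambda_b^{2\beta+1}(h\lambda_b)^{-s(2\beta-1)/\gamma}.$$
This is a geometric sequence. Since $(h\lambda)^{-s}=\delta\lambda^{\alpha-s}$ and $1\le h\lambda_{b_*}<2$,
$$z_0\le\lambda^{4\beta-(s-1)_+(2\beta-1)/\gamma},\qquad z_{b_*}\le Ch^{-2\beta-1}.$$

If the ratio of the sequence is not one, the sum is at most $C(z_0+z_{b_*})$, because $N_b$ is at most quadratic in the distance from either end. Then (A.8) gives the result.

The ratio is one exactly when $\gamma(2\beta+1)=s(2\beta-1)$. The sum is then at most $Cz_0(\log n)^{1+(4\beta-2)/\gamma}$. If $s>1$, the extra negative power of $\lambda$ in the bound on $z_0$ absorbs the logarithm. If $s\le1$, we are in the critical case. $\square$

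### A.3 The lower bound

Let $I=[-1/2,1/2]$, $g_w(z)=g(w-z)$ and $e_t(z)=e^{itz}$. Inner products and norms are those of $L^2(I)$. Fix an integer $J\ge2\beta$. In this section $h$ and $\lambda$ are parameters of the construction, and constants do not depend on the small number $\eta>0$.

**Proof of Theorem 3.2.** We use the two-point method. If two models have $\chi^2$ divergence at most $1/(2n)$ per observation, then every estimator errs by at least half the difference between their values of $m(0)$, with probability at least $1/4$, under one of them (Tsybakov, 2009, chapter 2). We give one pair of models for each term of (3.1).

In all the models, $Y=\pm1$ with the specified conditional mean. In the null model, $X$ is uniform on $I$, the errors have density $g$, and the curve $m_0$ satisfies $|m_0|\le1/2$ on $I$. The null density of $(W_1,W_2,Y)$ is
$$\frac12\int_I\{1+ym_0(z)\}g_{w_1}(z)g_{w_2}(z)\,dz\;\ge\;g(w_1)g(w_2)/C .$$
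In each alternative, the density will differ from this by $(y/2)\langle\mathcal Eg_{w_1},g_{w_2}\rangle$ for a symmetric operator $\mathcal E$. Lemma A.3 then bounds the divergence.

*First pair.* Let $h=n^{-1/(2s+2\beta+1)}$. Take $\psi\in C_c^\infty(-1,1)$ with $\psi(0)=1$ and with vanishing moments of orders $0,\dots,J$, and let $\phi_\psi$ be its Fourier transform. Put $m_0=0$ and $m_1(z)=\eta h^s\psi(z/h)$, and leave the design and the errors unchanged. Both models are in $\mathcal P_g$, and $\mathcal E$ is multiplication by $m_1$.

The convolution of $(1+|t|)^{-2\beta}$ with itself is at most $C(1+|t|)^{-2\beta}$. The first inequality of Lemma A.3 therefore gives
$$\chi^2\le C\eta^2h^{2s+2}\int|\phi_\psi(hu)|^2|u|^{-2\beta}du\le C\eta^2h^{2s+2\beta+1}=C\eta^2/n .$$
The values of $m(0)$ differ by $\eta h^s$, which is $\eta$ times the first term of (3.1).

*Second pair.* Put
$$\lambda=n^{1/\{2\alpha+4\beta-1+\min(1,\alpha/s)\}},\qquad h=\lambda^{-\min(1,\alpha/s)},\qquad d=\eta\lambda^{-1-\gamma}.$$
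Then $h\ge1/\lambda$ and $d\lambda\le\eta$. Let $\vartheta$, $Q$ and $q$ be given by Lemma A.4.

If $s\ge1$, let $\sigma=1$ and $m_0(z)=z$. If $s<1$, so that $h=1/\lambda$, let $\sigma=h^{s-1}$ and $m_0(z)=\sigma\max\{-2h,\min(z,2h)\}$. In both cases $m_0(z)=\sigma z$ on $[-2h,2h]$. Put $m_1=m_0\circ\vartheta$, so that
$$m_1(0)-m_0(0)=\sigma d=\eta\lambda^{-\alpha}.$$
This is $\eta$ times the second term of (3.1).

Both curves satisfy (A2) for large $M$. For $s\ge1$, this follows from Lemma A.4(a) and $d\le h^s$. For $s<1$, $m_0$ has Hölder constant at most 4, and $\vartheta$ has a bounded derivative.

To define the rest of the alternative, let
$$\pi_z(t)=\int q(z,y)e^{it(y-z)}dy,\qquad\varrho(z)=(Q1)(z)=1+\pi_z(0).$$
We give $X$ the density $\varrho^2$ on $I$. It integrates to one because $Q$ is orthogonal. Given $X=z$, we give each replicate the density
$$w\mapsto(Qg_w)(z)/\varrho(z).$$
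This function integrates to one, because $\int g_w(y)\,dw=1$ for every $y$. By Lemma A.4(b) and the regularity of $g$,
$$|\varrho(z)-1|\le C\eta,\qquad|(Qg_w)(z)-g(w-z)|\le C\eta\,g(w-z).$$
For small $\eta$, the design and the error densities are therefore positive and within a factor $1\pm\eta_0$ of those of the null model.

Given $X=z$, the characteristic function of the error is $\phi_g(t)\{1+\pi_z(t)\}/\varrho(z)$. Integrating by parts $N\ge r+\gamma$ times and using Lemma A.4(b), we find, for $r\ge0$,
$$|\pi_z^{(r)}(t)|\le Cd\lambda^{1-r}\min(1,\lambda/|t|)^N\le C\eta\max(\lambda,|t|)^{-r-\gamma}.$$
Leibniz's rule now gives (O1). Condition (O2) holds because $|\pi_z|\le1/2$ for small $\eta$. So the alternative lies in $\mathcal P_g$.

The density of $(W_1,W_2,Y)$ under the alternative is
$$\frac12\int_I\{1+ym_1(z)\}(Qg_{w_1})(z)\,(Qg_{w_2})(z)\,dz .$$
Since $Q^*Q$ is the identity, this differs from the null density in the required way, with
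$$\mathcal E=Q^*m_1Q-m_0=\sigma(Q^*\vartheta Q-z).$$
Here functions stand for multiplication operators. The second equality holds because $Q$ and $\vartheta$ differ from the identity only within $[-2h,2h]$. Lemmas A.3 and A.4(c) give
$$\chi^2\le C\sigma^2d^2h\int\frac{\min(1,|t|/\lambda)^{2J}}{(1+|t|)^{4\beta}}\,dt\le C\eta^2\lambda^{-2\alpha}h\lambda^{1-4\beta}=C\eta^2/n .$$
Taking $\eta$ small enough completes the proof. $\square$

**Lemma A.3.** *Let $g$ be regular. Let $\mathcal E$ be a real symmetric operator on $L^2(I)$ that is the sum of a multiplication by a bounded function and an integral operator with bounded kernel. Then, with $C$ depending only on $g$ and $\beta$,*
$$\iint\frac{\langle\mathcal Eg_{w_1},g_{w_2}\rangle^2}{g(w_1)g(w_2)}\,dw_1dw_2\le C\iint\frac{|\langle\mathcal Ee_{t_1},e_{t_2}\rangle|^2\,dt_1dt_2}{(1+|t_1|)^{2\beta}(1+|t_2|)^{2\beta}}\le C\int\frac{\|\mathcal Ee_t\|^2}{(1+|t|)^{4\beta}}\,dt .$$

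*Proof.* Take $\zeta\in C_c^\infty(-1,1)$ equal to 1 on $I$. We claim that $f\mapsto g*(\zeta f)$ is bounded from the Sobolev space $H^{-\beta}(\mathbb R)$ to $L^2(dw/g)$.

On $|w|\le2$, $g$ is bounded below. There the claim follows from Plancherel's theorem, the bound $|\phi_g(t)|\le C(1+|t|)^{-\beta}$, and the boundedness of multiplication by $\zeta$ on $H^{-\beta}$. On $|w|>2$, it follows from
$$|g*(\zeta f)(w)|\le C\|f\|_{H^{-\beta}}\|\zeta g_w\|_{H^\beta}\le C\|f\|_{H^{-\beta}}\,g(w).$$

The tensor square of a bounded map between Hilbert spaces is bounded. Apply it to the kernel of $\mathcal E$, which is a finite signed measure on $I^2$. This gives the first inequality.

For the second, bound the weight by $\{(1+|t_1|)^{-4\beta}+(1+|t_2|)^{-4\beta}\}/2$. The two resulting integrals are equal, by the symmetry of $\mathcal E$. In the first, integrate out $t_2$ by Plancherel's theorem. $\square$

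**Lemma A.4.** *Let $1/\lambda\le h\le1/8$ and $0<d\lambda\le1/2$. There are an increasing diffeomorphism $\vartheta$ of $\mathbb R$ and a real orthogonal operator $Q$ on $L^2(I)$ with the following properties, in which the constants do not depend on $h,\lambda,d$.*

*(a) $\vartheta(0)=d$, $\vartheta(z)=z$ for $|z|\ge h$, and $|\partial_z^r\{\vartheta(z)-z\}|\le C_rdh^{-r}$ for all $r\ge0$.*

*(b) $Q$ is the identity plus an integral operator with a smooth kernel $q$ supported in $[-2h,2h]^2$. For all $r,N\ge0$,*
$$\sup_z\int(1+\lambda|z-y|)^r|\partial_y^Nq(z,y)|\,dy\le C_{r,N}\,d\lambda^{1+N}.$$

*(c) $\|(Q^*\vartheta Q-z)e_t\|\le Cd\,h^{1/2}\min(1,|t|/\lambda)^J$ for all real $t$.*

*Proof.* We split the proof into four parts.

*(i) The relabeling.* Take $\psi\in C_c^\infty(-1,1)$ with $0\le\psi\le1$ and $\psi=1$ on $[-1/2,1/2]$. Put $\Delta(z)=d\psi(z/h)$. Let $\vartheta_v$ be the flow defined by $\partial_v\vartheta_v=\Delta\circ\vartheta_v$ and $\vartheta_0(z)=z$, and let $\vartheta=\vartheta_1$. Since $d\le h/2$, we have $\vartheta(0)=d$.

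In the variable $z/h$, the map $\vartheta_v$ is the flow of the fixed field $\psi$ at time $vd/h$. This proves (a), and gives the same derivative bounds for $\vartheta_v$, $|v|\le1$. The operators
$$V_vf=(\vartheta_v')^{1/2}\,f\circ\vartheta_v$$
form an orthogonal group with generator $Bf=\Delta f'+\Delta'f/2$. Multiplication by $\vartheta$ equals $V_1zV_{-1}$.

*(ii) Undoing it at high frequencies.* Take an even $\kappa\in C_c^\infty(-1,1)$ with integral one and vanishing moments of orders $1,\dots,J$. Let $\Pi$ be convolution with $\kappa_\lambda(y)=\lambda\kappa(\lambda y)$. Put
$$H=\mathrm{Id}-\Pi,\qquad G=-HBH,\qquad D_0=B+G=\Pi B+B\Pi-\Pi B\Pi .$$
Since $1/\lambda\le h$, the functions $Bf$, $Gf$ and $D_0f$ depend only on the values of $f$ on $[-2h,2h]$, and are supported there. All three operators are antisymmetric on smooth functions.

The kernel of $B\Pi$ is $\Delta(z)\kappa_\lambda'(z-y)+\Delta'(z)\kappa_\lambda(z-y)/2$, and $\Pi B=-(B\Pi)^*$. It follows that $D_0$ has a smooth kernel, supported in $[-2h,2h]^2\cap\{|z-y|\le2/\lambda\}$, whose derivatives of order $N$ are at most $C_Nd\lambda^{2+N}$. By part (i), the same holds for $D_v=V_vD_0V_{-v}$, $0\le v\le1$, with $3/\lambda$ in place of $2/\lambda$.

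Let $Q_v$ solve $\partial_vQ_v=D_vQ_v$ with $Q_0=\mathrm{Id}$, and let $Q=Q_1$. The $D_v$ are bounded and antisymmetric, so the $Q_v$ are orthogonal. Moreover,
$$Q-\mathrm{Id}=\sum_{j\ge1}\int_{1>v_1>\dots>v_j>0}D_{v_1}\cdots D_{v_j}\,dv_1\cdots dv_j .$$
The kernel of the $j$th term is supported in $|z-y|\le3j/\lambda$. Differentiation in $y$ falls on the last factor. Hence the integral in $y$ of the modulus of its $N$th derivative is at most $C_N\lambda^N(Cd\lambda)^j/j!$. Summing over $j$ proves (b).

*(iii) A commutator formula.* Let $R_v=V_{-v}Q_v$. These operators are orthogonal and preserve smoothness. On smooth functions,
$$\partial_vR_v=(-B+D_0)R_v=GR_v .$$
Write $[z,G]=zG-Gz$. Differentiating $\langle zR_vf_1,R_vf_2\rangle$ in $v$, for smooth $f_1,f_2$, gives
$$Q^*\vartheta Q-z=R_1^*zR_1-z=\int_0^1R_v^*\,[z,G]\,R_v\,dv.\tag{A.9}$$
Let $\Pi_1$ be convolution with $y\kappa_\lambda(y)$. Since $[z,H]=-\Pi_1$ and $[z,B]=-\Delta$,
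$$[z,G]=\Pi_1BH+H\Delta H+HB\Pi_1.\tag{A.10}$$
The function $y\kappa_\lambda(y)$ has $L^1$ norm $O(1/\lambda)$, and its derivative has $L^1$ norm $O(1)$. So $B\Pi_1$ and its adjoint $\Pi_1B$ have operator norm at most $Cd$. Hence $\|[z,G]\|\le Cd$.

The operator in (A.9) involves only the restriction of $e_t$ to $[-2h,2h]$, which has norm $2h^{1/2}$. This proves (c) for $|t|\ge\lambda$.

*(iv) Low frequencies.* Let $|t|\le\lambda$. Both $He_t$ and $\Pi_1e_t$ are multiples of $e_t$. By the moment conditions on $\kappa$, the multipliers are at most $C|t/\lambda|^J$ and $C\lambda^{-1}|t/\lambda|^J$, respectively. Also, $\|Be_t\|\le Cd\lambda h^{1/2}$. From (A.10) and $d\lambda\le1/2$ we get
$$\|[z,G]e_t\|\le Cd\,h^{1/2}|t/\lambda|^J,\qquad\|Ge_t\|\le Ch^{1/2}|t/\lambda|^J .$$
The function $f_v=R_ve_t-e_t$ satisfies $\partial_vf_v=Gf_v+Ge_t$ and $f_0=0$. Since $G$ is antisymmetric, $\partial_v\|f_v\|^2\le2\|Ge_t\|\,\|f_v\|$, and so $\|f_v\|\le\|Ge_t\|$ for $0\le v\le1$. Therefore
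$$\|[z,G]R_ve_t\|\le\|[z,G]e_t\|+Cd\,\|f_v\|\le Cd\,h^{1/2}|t/\lambda|^J ,$$
and (c) follows from (A.9). $\square$

### A.4 Proofs of the results of section 4

**Proof of Theorem 4.1.** All statements are uniform over $\mathcal P(M)$. By Condition O,
$$E\,\widehat e(t)=\int L(v)E|\phi(tv)|^2dv=t^{-2\beta}\{e_\infty+O(t^{-\gamma})\},\qquad1/C\le e_\infty\le C .$$
Since $W_1-W_2$ has a bounded density, Plancherel's theorem gives $\mathrm{var}\,\widehat e(t)\le C/(nt)$. Hence
$$\widehat\beta(t)-\beta=O_P\{t^{-\gamma}+(t^{4\beta-1}/n)^{1/2}\}$$
whenever the right side tends to zero.

In particular, $\widetilde\beta\to\beta$ in probability. Conditioning on the first part of the sample, we obtain $\widehat\beta-\beta=o_P(n^{-a})$ for every $a<\gamma/(4\beta-1+2\gamma)$.

The value of $\lambda$ that corresponds to the true $\beta$ satisfies $\lambda\le Cn^{1/(4\beta-1+2\alpha)}$, and $\alpha>\gamma$. With probability tending to one, therefore,
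$$|\widehat\beta-\beta|\le\lambda^{-\gamma}/\log n .$$
Condition on the first two parts of the sample, and suppose that this event holds. The exponent in (3.1) is Lipschitz in $\beta$, so the tuning parameters still satisfy (3.2).

In (A.4), $c(t)$ is replaced by $t^{\widehat\beta-\beta}c(t)$. For large $n$, only frequencies $t\in[1,n]$ occur. For these, $t^{\widehat\beta-\beta}=1+O(\lambda^{-\gamma})$, and its $r$th derivative is $O(\lambda^{-\gamma}t^{-r})$. So (A.5) and (A.7) remain valid, and $\omega$ changes by a factor $1+o(1)$. The proof of Theorem 3.1 now applies to the third part of the sample. $\square$

**Proof of Theorem 4.2.** Formula (A.4) holds with $\Gamma_b(u)=\int L(v)\,\mathcal C(\tau_bv+u,\tau_bv)\,dv$. Put $\omega=\mathrm{Re}\,\Gamma_0(0)=\omega_\infty+O(\lambda^{-\gamma})$. The two inequalities in (A.5) follow from the assumptions.

The integral $\int A_{k,0}(u)e^{iuX}du$ is real. In the term $b=0$ of the proof of (A.2), we may therefore subtract $\Gamma_0(0)$ in place of $\omega$ without changing the real part. Thus Lemma A.1 holds. Lemma A.2 used only the boundedness of the conditional density of $(W_1,W_2)$, so it holds too.

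Finally, in part (i) of the proof of Theorem 3.1, replacing $\omega$ by $\omega_\infty$ changes the matrix by $O(\lambda^{-\gamma})=o(1)$. The lower bound given there applies to the nonnegative weight $\omega_\infty$, and part (ii) is unchanged. $\square$
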